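\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calF}{\mathcal F}
\newcommand{\sx}{\mathsf x}
\newcommand{\se}{\mathsf e}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\sT}{\mathsf T}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sH}{\mathsf H}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\where}[1]{\noindent\emph{See Appendix~\ref{#1} for the proof.}\medskip}

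\title{Sharp Thresholds and the Benefit of Sample Reuse for Alternating Power Iteration in Spiked Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating power iteration contracts the same noisy tensor at every sweep. We ask whether this reuse is a cost, by comparing it with the same iteration run on fresh noise at every sweep. We work in the asymmetric rank-one model with Gaussian noise, at any fixed order and aspect ratios, and at constant signal strength.

Reuse changes neither the signal threshold nor the noise floor. Above an explicit constant $\beta_s$, a sufficiently correlated independent start converges geometrically to an informative strict local maximizer, under every update schedule with bounded gaps. We find the exact rate for simultaneous updates. Below $\beta_s$, both simultaneous and sequential updates lose the signal.

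Reuse does change the basin of attraction, and for the better. For equal dimensions, the simultaneous iteration has a critical initial correlation, and it is strictly smaller than the critical correlation under fresh noise. The proofs rest on an exact identity: in high dimension, a same-sample update is a convex combination of a fresh-noise update and earlier iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Power iteration is the usual way to refine an estimate of a rank-one signal in a noisy tensor. Its analysis in the spiked model of Montanari and Richard \cite{MR} has one recurring difficulty. After the first sweep, the iterate depends on the noise against which it will next be contracted. One can remove this dependence by sample splitting, cancel it by a message-passing correction, or bound it. Xiang and Zhang \cite{XZ} bound it. They show that, when the signal is polynomially large, the same-sample iteration has a geometric transient and a small noise floor. In this paper we determine what the dependence does when it is too large to be neglected.

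Fix $d\ge3$ and unit vectors $x^{(i)}\in\R^{n_i}$, $i\in[d]$. With $N=\sum_in_i$, the observation is
\[
T=\beta\,x^{(1)}\otimes\cdots\otimes x^{(d)}+Z,\qquad Z=N^{-1/2}W .
\]
For a tuple $U=(u^{(1)},\dots,u^{(d)})$, let $T(U^{(-i)})\in\R^{n_i}$ be the contraction in all modes except $i$. The alternating power map $\calA$ has components $\calA_i(U)=T(U^{(-i)})/\|T(U^{(-i)})\|$. A \emph{schedule} is a sequence of nonempty sets $S_t\subseteq[d]$, and it defines the iteration
\begin{equation}\label{eq:iter}
u_{t+1}^{(i)}=\calA_i(U_t)\quad(i\in S_t),\qquad u_{t+1}^{(i)}=u_t^{(i)}\quad(i\notin S_t).
\end{equation}
The schedule is \emph{simultaneous} if $S_t=[d]$ for all $t$, as in \cite{XZ}. It is \emph{sequential} if every $S_t$ is a singleton, as in alternating least squares.

Our benchmark is the simultaneous iteration in which $W$ is replaced by an independent copy at every sweep. This is the idealization behind sample splitting. The noise contraction is then asymptotically orthogonal to $x^{(i)}$ and has squared norm $c_i=\lim n_i/N$. So the inverse squared correlations $F_i=\ip{u^{(i)}}{x^{(i)}}^{-2}$ evolve, as $N\to\infty$, by the map
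\begin{equation}\label{eq:fresh}
f_i(F)=1+c_i\beta^{-2}\prod_{j\ne i}F_j .
\end{equation}
Does \eqref{eq:iter} need more signal than this benchmark, end at a larger error, or need a better start?

\paragraph{Standing assumptions and regimes.}
The entries of $W$ are independent standard Gaussians, $n_i/N\to c_i>0$, and $\beta$ is fixed. The schedule is deterministic and does not depend on $N$. There is a $B<\infty$ such that any $B$ consecutive steps update every mode. The start $U_0$ consists of unit vectors, is independent of $W$, and satisfies $\ip{u_0^{(i)}}{x^{(i)}}\to\gamma_i$ in probability. Unless stated otherwise, $\beta>0$ and $\gamma_i>0$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Schedule & Signal & Output\\
\midrule
Theorem~\ref{thm:above} & any & $\beta>\beta_s$ & convergence, exact noise floor\\
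Theorem~\ref{thm:rate} & simultaneous & $\beta>\beta_s$ & exact geometric rate\\
Theorem~\ref{thm:below} & simultaneous or sequential & $\beta<\beta_s$ & loss of the signal\\
Theorem~\ref{thm:basin} & simultaneous, $c_i=1/d$ & $\beta>\beta_s$ & critical start, strict gain from reuse\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Summary of results.}
Let $\beta_s$ be the least $\beta$ for which \eqref{eq:fresh} has a finite fixed point. We prove that $\beta_s$ is also the threshold of the same-sample iteration, and that the limiting errors agree. For equal dimensions we prove that the same-sample basin is strictly larger. In that case the results read as follows.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Informal main theorem.}
Let $c_i=1/d$ and $\gamma_i=\gamma\in(0,1)$, and update simultaneously. Then
\[
\beta_s^2=\frac{(d-1)^{d-1}}{d\,(d-2)^{d-2}} .
\]
If $\beta<\beta_s$, the iteration loses the signal. If $\beta>\beta_s$, let $\gamma_\fr<q$ be the two roots in $(0,1)$ of $d\beta^2m^{2d-4}(1-m^2)=1$. Under fresh noise, the correlation tends to $q$ when $\gamma>\gamma_\fr$ and to $0$ when $\gamma<\gamma_\fr$. On a single sample the same dichotomy holds, but with a critical value $\gamma_c<\gamma_\fr$.
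\end{minipage}}
\end{center}

The gain comes from averaging. The dependence created by reuse adds earlier iterates to the update with nonnegative weights. Their signal parts add coherently, while their noise parts do not. The main work is to control these weights for all times, down to the threshold and below it.

\paragraph{Related work.}
The local theory of \cite{XZ} allows noise with four moments and includes a data-driven start, under the condition $\beta/N^{(d-2)/4}\to\infty$. It leaves sequential updates and local maximality open. Auddy and Yuan \cite{AY} treat heavy-tailed noise at a similar signal scale. We assume more about the noise and the start, and in return obtain sharp results at constant signal. Random starts are analyzed in \cite{HHYC,WZ} and warm starts for Langevin dynamics in \cite{DS}, also at growing signal strength.

The closest earlier result at constant signal is in \cite{MR}. For symmetric tensors, it shows that power iteration from a warm start is accurate once $\beta$ exceeds a multiple of the noise norm. The same paper finds the exact threshold and basin of approximate message passing (AMP), whose state evolution has the form \eqref{eq:fresh}. It points out that this recursion does not describe power iteration after the first step. See \cite{KG} for asymmetric AMP. Theorem~\ref{thm:basin} therefore also says that the uncorrected iteration has a strictly larger basin than this state evolution. It makes no comparison with versions of AMP that reinsert the side information at every step, or with estimators that average several fresh copies. A benefit of data reuse for neural networks, through a different mechanism, was found in \cite{Dandi}.

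The formulas for $\beta_s$ and for the limiting correlations and singular value are not new. Seddik, Guillaud and Couillet \cite{SGC}, following \cite{GCC}, derived them for a sequence of critical points assumed to satisfy certain conditions; see also the landscape computation in \cite{BMMN}. We prove that a critical point with these limits exists for every $\beta>\beta_s$ and that the iteration finds it.

Several tools are borrowed. The large-$N$ limit uses Gaussian conditioning \cite{Bolt} and is related to the tree expansions of \cite{JP}. Its memory term is a discrete analogue of the response term in spin-glass dynamics \cite{CK}, which was represented by noncommuting operators in \cite{GM}. Bounding the Hessian near a finite iterate by Gaussian comparison is an idea from \cite{Cel}. For sequential updates below the threshold we follow Sellke's strategy for Langevin dynamics \cite{Sel}, and use the correlation functions and algorithmic functional of Huang and Sellke \cite{HS}. To our knowledge, the four theorems in the table are new, as are the forgetting, parity and spreading arguments behind them.

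\paragraph{Organization of the paper and proofs.}
Section~\ref{sec:theory} develops the theory for general order and aspect ratios. Section~\ref{sec:three} works out order three. Section~\ref{sec:warm} treats the critical warm start. The proofs for Sections~\ref{sec:theory} and~\ref{sec:warm} are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Fixed-order theory at constant signal}\label{sec:theory}

We first replace the random iteration by a deterministic one on a space of trees. We then analyze that iteration for all times and transfer the conclusions back to finite $N$.

\subsection{Scalar parameters}

For $\mu>0$, let $g_i(\mu)$ be the positive root of $c_ig^2+\mu g=1$. Put
\[
q_i=\sqrt{\mu g_i},\qquad \sigma_i=\sqrt{c_i}\,g_i,\qquad \pi_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad
b=\frac{\mu}{\prod_iq_i},\qquad \lambda=\mu+\sum_jc_jg_j .
\]
Then $q_i^2+\sigma_i^2=1$, and $\lambda=1/g_i+\sum_{j\ne i}c_jg_j$ for every $i$. For $\theta\in[0,1]^d$ with $\sum_i\theta_i\le1$, set
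\[
\Gamma(\theta)=2\sum_i\sqrt{c_i\theta_i(1-\theta_i)} .
\]

\begin{lemma}[Scalar identities]\label{lem:scalar}
\begin{enumerate}
\item[(a)] Each $g_i$ is strictly decreasing, and $\lambda'=\mu(\log b)'=1-\sum_i\pi_i$. The equation $\sum_i\pi_i=1$ has a unique root $\bar\mu$. The function $b$ decreases from $\infty$ on $(0,\bar\mu]$ and increases to $\infty$ on $[\bar\mu,\infty)$.
\item[(b)] The fixed points of $f$ in $[1,\infty)^d$ are the vectors $(q_i(\mu)^{-2})_i$ with $b(\mu)=\beta$.
\item[(c)] For all $\mu>0$ and all $\theta$ as above, $\Gamma(\theta)\le\lambda(\mu)-\mu(1-\sum_i\theta_i)$. Equality holds exactly when $\theta=\pi(\mu)$.
\item[(d)] For all $\chi\in(0,\infty)^d$, $\max_i\bigl(1/\chi_i+\sum_{j\ne i}c_j\chi_j\bigr)\ge\lambda(\bar\mu)$.
\end{enumerate}
\end{lemma}
\where{app:scalar}

A bar denotes evaluation at $\bar\mu$, and we define
\[
\beta_s=b(\bar\mu),\qquad \lambda_s=\lambda(\bar\mu).
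\]
When $\beta\ge\beta_s$, the symbols $g_i,q_i,\sigma_i,\lambda$ without an argument refer to the root $\mu\ge\bar\mu$ of $b(\mu)=\beta$. Thus $(q_i^{-2})_i$ is the smallest fixed point of $f$, and $\sigma_i$ is the limiting sine error under fresh noise. Also $\lambda>\lambda_s$ when $\beta>\beta_s$.

\begin{definition}[Success and loss]\label{def:success}
The iteration \emph{succeeds} if there are random tuples $U_\star$, and constants $C<\infty$ and $\rho<1$ independent of $N$, with the following properties. W.h.p., $U_\star$ is a fixed point of $\calA$, it is a strict local maximizer of $T$ on the product of spheres, and
\[
\|U_t-U_\star\|\le C\rho^t\qquad\text{for all }t\ge0 .
\]
Moreover $\ip{u_\star^{(i)}}{x^{(i)}}\to q_i$ and $T(U_\star)\to\lambda$ in probability.

The iteration \emph{loses the signal} if $\lim_{t\to\infty}\lim_{N\to\infty}\ip{u_t^{(i)}}{x^{(i)}}=0$ for every $i$, where the inner limit is in probability.
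\end{definition}

\subsection{Tree coordinates}

A \emph{tree of type $i$} is one of two leaves, $\sx_i$ or $\se_i$, or a root with one subtree $\tau_j$ of each type $j\ne i$. The latter is written $[\tau_j]_{j\ne i}$. All trees are finite, and leaves have height zero. A tree is \emph{pure} if it has no $\se$-leaf.

Let $\calH_i$ be the real Hilbert space with the trees of type $i$ as orthonormal basis. Let $\calH_i^k$ be the span of those of height at most $k$. Then
\[
\calH_i=\R\sx_i\oplus\R\se_i\oplus\bigotimes_{j\ne i}\calH_j .
\]
For a tuple $\sV$, write $[\sV]_i=\bigotimes_{j\ne i}\sv^{(j)}\in\calH_i$. Define bounded multilinear forms by
\[
\sZ(\sV)=\sum_i\sqrt{c_i}\,\ip{\sv^{(i)}}{[\sV]_i},\qquad
\sT(\sV)=\beta\prod_i\ip{\sv^{(i)}}{\sx_i}+\sZ(\sV).
\]
The contractions of $\sT$ are
\begin{equation}\label{eq:contr}
\sT(\sV^{(-i)})=\beta\prod_{j\ne i}\ip{\sv^{(j)}}{\sx_j}\,\sx_i+\sqrt{c_i}\,[\sV]_i+\sum_{j\ne i}\sqrt{c_j}\,\mathsf a_{ij}(\sV),
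\end{equation}
where $\ip{\mathsf a_{ij}(\sV)}{h}=\ip{\sv^{(j)}}{h\otimes\bigotimes_{l\ne i,j}\sv^{(l)}}$ for $h\in\calH_i$. Tensor factors are always ordered by type.

Let $\sU_t$ be the iteration \eqref{eq:iter} for $\sT$, started from $\su_0^{(i)}=\gamma_i\sx_i+(1-\gamma_i^2)^{1/2}\se_i$. Each $\su_t^{(i)}$ lies in $\calH_i^t$ and has nonnegative coordinates. In particular $\|\sT(\sU_t^{(-i)})\|\ge\sqrt{c_i}$.

\begin{proposition}[Finite-iteration limit]\label{prop:tree}
Allow $\beta\ge0$ and $\gamma_i\in[0,1]$. Up to any fixed height and for large $N$, there are random linear isometries $J_i:\calH_i^k\to\R^{n_i}$, consistent in $k$, with $J_i\sx_i=x^{(i)}$ and the following properties. Write $E_i^k=J_i\calH_i^k$, and let $\sV$ be a fixed tuple of unit vectors $\sv^{(i)}\in\calH_i^k$.
\begin{enumerate}
\item[(a)] $T((J\sV)^{(-i)})\in E_i^{k+1}$, and $T(J\sV)=\sT(\sV)+\oP$.
\item[(b)] For $i<j$, contract $Z$ with $J\sV$ in all modes except $i,j$, and restrict the result to $(E_i^k)^\perp\times(E_j^k)^\perp$. Conditionally on $J$ up to height $k$, these matrices are independent and have independent $N(0,1/N)$ entries.
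\item[(c)] $\|U_t-J\sU_t\|=\oP$ for every fixed $t$.
\end{enumerate}
\end{proposition}
\where{app:tree}

\subsection{Exact averaging identity}

Normalize the iterates by their correlations:
\[
m_t^{(i)}=\ip{\su_t^{(i)}}{\sx_i}>0,\qquad \phi_t^{(i)}=\su_t^{(i)}/m_t^{(i)},\qquad \Phi_t=(\phi_t^{(i)})_i .
\]
Thus $\|\phi_t^{(i)}\|=1/m_t^{(i)}$, and $\phi_0^{(i)}=\sx_i+\alpha_i\se_i$ with $\alpha_i=(\gamma_i^{-2}-1)^{1/2}$. Set
\[
\psi_{-1}^{(i)}=\phi_0^{(i)},\qquad \psi_s^{(i)}=\sx_i+\frac{\sqrt{c_i}}{\beta}[\Phi_s]_i\quad(s\ge0).
\]
The vector $\psi_s^{(i)}$ plays the role of a fresh-noise update, because $\|\psi_s^{(i)}\|^2=f_i\bigl((\|\phi_s^{(j)}\|^2)_j\bigr)$. For $i\ne j$, put
\[
\kappa_{ts}^{ij}=c_j\beta^{-2}\prod_{l\ne i,j}\ip{\phi_t^{(l)}}{\phi_s^{(l)}}>0 .
\]

\begin{proposition}[Reuse is averaging]\label{prop:avg}
Define probability vectors $p_t^{(i)}$ on $\{-1,\dots,t-1\}$ as follows. Let $p_0^{(i)}=\delta_{-1}$. If $i\notin S_t$, let $p_{t+1}^{(i)}=p_t^{(i)}$. If $i\in S_t$, let
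\begin{equation}\label{eq:p}
p_{t+1}^{(i)}=\frac{\delta_t+\sum_{s=0}^{t-1}w_{ts}^{(i)}p_s^{(i)}}{1+\sum_{s=0}^{t-1}w_{ts}^{(i)}},
\qquad w_{ts}^{(i)}=\sum_{j\ne i}p_t^{(j)}(s)\,\kappa_{ts}^{ij}.
\end{equation}
Then $\phi_t^{(i)}=\sum_sp_t^{(i)}(s)\psi_s^{(i)}$ for all $t$ and $i$. For $i\in S_t$,
\begin{equation}\label{eq:avg}
\phi_{t+1}^{(i)}=\frac{\psi_t^{(i)}+\sum_{s=0}^{t-1}w_{ts}^{(i)}\phi_s^{(i)}}{1+\sum_{s=0}^{t-1}w_{ts}^{(i)}} .
\end{equation}
\end{proposition}
\where{app:avg}

The candidate limit is explicit. For a pure tree $\tau$, let $\phi_\star(\tau)$ be the product, over its internal vertices, of $\sqrt{c_l}/\beta$, where $l$ is the type of the vertex. Let $\phi_\star$ vanish on all other trees. Coordinatewise,
\[
\phi_\star^{(i)}=\sx_i+\frac{\sqrt{c_i}}{\beta}[\Phi_\star]_i .
\]
Summing by height gives $\|\phi_\star^{(i)}\|^2=\lim_n(f^n(1,\dots,1))_i$. If one of these limits is finite, then by \eqref{eq:fresh} all are. By Lemma~\ref{lem:scalar}, they are all infinite when $\beta<\beta_s$, and they equal $q_i^{-2}$ when $\beta\ge\beta_s$. In the second case put $\su_\star^{(i)}=q_i\phi_\star^{(i)}$. Then
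\begin{equation}\label{eq:star}
\su_\star^{(i)}=q_i\sx_i+\sigma_i[\sU_\star]_i,\qquad
\sT(\sU_\star^{(-i)})=\Bigl(\frac1{g_i}+\sum_{j\ne i}c_jg_j\Bigr)\su_\star^{(i)}=\lambda\su_\star^{(i)} .
\end{equation}

\begin{proposition}[Forgetting and convergence]\label{prop:forget}
Let $\beta\ge\beta_s$, and assume that
\begin{equation}\label{eq:warm}
\gamma_i\ge\bar q_i\,(\beta_s/\beta)^{1/(d-2)}\qquad\text{for all }i .
\end{equation}
Then $p_t^{(i)}(s)\to0$ as $t\to\infty$ for all fixed $s$ and $i$, and $\sU_t\to\sU_\star$ in norm.
\end{proposition}
\where{app:forget}

\subsection{Local contraction and convergence above the threshold}

For a tuple $V$ of unit vectors, let $P_i$ be the projection onto $(v^{(i)})^\perp$. Let $H(V)$ be the symmetric block operator with zero diagonal blocks and with blocks $P_iT(V^{(-i,-j)})P_j$ for $i\ne j$. Define $\sH(\sV)$ from $\sT$ in the same way. We write $\|T\|$ for the norm of $T$ as a multilinear form.

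\begin{lemma}[Hessian bounds]\label{lem:hess}
\begin{enumerate}
\item[(a)] If $\beta\ge\beta_s$, then $\|\sH(\sU_\star)\|\le\lambda_s$.
\item[(b)] For every fixed finitely supported unit tuple $\sV$, $\|H(J\sV)\|\le\max\{\|\sH(\sV)\|,\lambda_s\}+\oP$.
\end{enumerate}
\end{lemma}
\where{app:hess}

\begin{lemma}[Local stability]\label{lem:local}
Let $T$ be any bounded $d$-linear form on Hilbert spaces. Let $V_\star$ be a fixed point of its map $\calA$, with value $\lambda_\star=T(V_\star)$. Suppose that $\|T\|\le K\lambda_\star$ and $\|H(V_\star)\|\le\rho_0\lambda_\star$, where $\rho_0<1$. Then $V_\star$ is a strict local maximizer. There are $r,C>0$ and $\rho<1$, depending only on $d,K,\rho_0,B$, such that
\[
\|U_s-V_\star\|\le r\quad\Longrightarrow\quad\|U_t-V_\star\|\le C\rho^{t-s}\ \text{ for all }t\ge s .
\]
For simultaneous updates any $\rho\in(\rho_0,1)$ is allowed, with $r$ depending on $\rho$.
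\end{lemma}
\where{app:local}

\begin{theorem}[Convergence above the threshold]\label{thm:above}
Let $\beta>\beta_s$. The iteration succeeds whenever $\sU_t\to\sU_\star$. In particular, under \eqref{eq:warm} it succeeds for every schedule. Any two such runs have the same limit $U_\star$ w.h.p.
\end{theorem}
\where{app:above}

The right side of \eqref{eq:warm} is less than one, uniformly in $\beta\ge\beta_s$. For $c_i=1/d$ the condition reads $\beta^2\gamma_i^{2d-4}\ge(d-1)/d$.

\subsection{Simultaneous updates: parity and the exact rate}

The simultaneous map has an extra structure: its averaging weights do not depend on the quality of the start. Let $\phi_{t,k}^{(i)}$ be the part of $\phi_t^{(i)}$ carried by trees with exactly $k$ $\se$-leaves.

\begin{lemma}[Parity]\label{lem:parity}
Let the schedule be simultaneous.
\begin{enumerate}
\item[(a)] $p_t^{(i)}(s)=0$ unless $t-s$ is odd. In every tree in the support of $\phi_t^{(i)}$, each $\se$-leaf has depth congruent to $t$ modulo $2$.
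\item[(b)] The weights $p_t^{(i)}$ and $w_{ts}^{(i)}$ do not depend on $\gamma$. The coordinate $\phi_t^{(i)}(\tau)$ depends on $\gamma$ only through one factor $\alpha_l$ for each leaf $\se_l$ of $\tau$.
\item[(c)] Let $\beta\ge\beta_s$. For every start, $p_t^{(i)}(s)\to0$ for fixed $s$, and $\phi_{t,0}^{(i)}\to\phi_\star^{(i)}$. Moreover $1+\sum_sw_{ts}^{(i)}\le g_i\lambda$.
\end{enumerate}
\end{lemma}
\where{app:parity}

\begin{theorem}[Exact geometric rate]\label{thm:rate}
Let $\beta>\beta_s$, let the schedule be simultaneous, and suppose that $\sU_t\to\sU_\star$. Then every $\rho\in(\lambda_s/\lambda,1)$ is allowed in Definition~\ref{def:success}. The limits in probability $\Delta_t=\lim_N\|U_t-U_\star\|$ exist and satisfy
\[
\limsup_{t\to\infty}\Delta_t^{1/t}=\lambda_s/\lambda .
\]
\end{theorem}
\where{app:rate}

\paragraph{High-signal reading.}
As $\beta\to\infty$, the floor is $\sigma_i\sim\sqrt{c_i}/\beta$ and the rate is $\lambda_s/\lambda\sim\lambda_s/\beta$. These are the exact Gaussian counterparts of the floor and the contraction coefficient bounded in \cite{XZ}. As $\beta\downarrow\beta_s$, the rate tends to one while the correlations stay above $\bar q_i>0$.

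\subsection{Loss of the signal below the threshold}

The absence of a fixed point of $f$ does not by itself imply failure. Averaging improves on \eqref{eq:fresh}, and the iteration might remember its start forever. Simultaneous updates also need not increase the objective. We treat them with the following estimate, which says that the linear response to the start cannot stay concentrated on any fixed tree.

\begin{lemma}[Spreading]\label{lem:spread}
Let the schedule be simultaneous, and let $\omega$ be a tree of type $i$ with exactly one $\se$-leaf. There is a constant $C_\omega$ such that, for all $t\ge2$,
\[
\phi_t^{(i)}(\omega)\le C_\omega\|\phi_t^{(i)}\|/\sqrt{\log t}.
\]
\end{lemma}
\where{app:spread}

For sequential updates we use an inequality for the objective.

\begin{lemma}[Energy bound]\label{lem:energy}
Every finitely supported unit tuple $\sV$ with nonnegative coordinates satisfies
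\[
\sZ(\sV)\le\lambda_s-\beta_s\prod_i\ip{\sv^{(i)}}{\sx_i}.
\]
If $\sZ(\sV_n)\to\lambda_s$ along a sequence of such tuples, then $\ip{\sv_n^{(i)}}{\sx_i}\to0$ for every $i$.
\end{lemma}
\where{app:energy}

\begin{theorem}[Loss below the threshold]\label{thm:below}
Let $\beta<\beta_s$.
\begin{enumerate}
\item[(a)] If the schedule is simultaneous and all $\gamma_i\in(0,1)$, the iteration loses the signal.
\item[(b)] If the schedule is sequential, the iteration loses the signal, and $\lim_t\lim_NT(U_t)=\lambda_s$. Here $\beta=0$ and all $\gamma_i\in[0,1]$ are allowed.
\end{enumerate}
\end{theorem}
\where{app:below}

In particular, randomly started alternating least squares on pure noise attains exactly the value $\lambda_s$, which is the threshold for Lipschitz algorithms found in \cite{HS}.

\section{Order-three specialization and worked example}\label{sec:three}

Take $d=3$ and $c_i=1/3$. Then $\beta_s=2/\sqrt3$ and $\lambda_s=\sqrt{8/3}$. For $\beta>\beta_s$,
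\[
q^2=\frac12\Bigl(1+\sqrt{1-\frac{4}{3\beta^2}}\Bigr),\qquad
\gamma_\fr^2=\sigma^2=1-q^2,\qquad
\frac{\lambda_s}{\lambda}=\frac{2\sqrt2\,\sigma}{1+2\sigma^2}.
\]

The effect of reuse is visible after two simultaneous sweeps. Let $\beta^2=3/2$, so that $q^2=2/3$, and start at $\gamma^2=\gamma_\fr^2=1/3$. Under fresh noise the squared correlation stays at $1/3$. On a single sample the first sweep is the same, since $\phi_1=\psi_0$. At the second sweep, $w_{10}=2/(3\beta^2)=4/9$, so
\[
\phi_2=\tfrac9{13}\psi_1+\tfrac4{13}\phi_0 .
\]
The vectors $\psi_1-\sx$ and $\phi_0-\sx$ are orthogonal, and each has squared norm $2$. Therefore
\[
m_2^{-2}=1+2\cdot\frac{81+16}{169},\qquad m_2^2=\frac{169}{363}\approx0.466 .
\]
The next section shows that a gain of this kind persists.

\section{Warm starts and the critical correlation}\label{sec:warm}

Let $c_i=1/d$, $\gamma_i=\gamma$ and $\beta>\beta_s$, and drop the mode index. Under fresh noise, the inverse correlation evolves by
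\[
h(r)=\Bigl(1+\frac{r^{2d-2}}{d\beta^2}\Bigr)^{1/2}.
\]
This function is increasing and strictly convex, and its fixed points are $1/q<1/\gamma_\fr$. Hence the fresh-noise iteration loses the signal exactly when $\gamma<\gamma_\fr$.

\begin{theorem}[Reuse strictly enlarges the basin]\label{thm:basin}
In this setting, with simultaneous updates, there is a constant $\gamma_c=\gamma_c(d,\beta)$ such that the iteration succeeds for $\gamma>\gamma_c$ and loses the signal for $0<\gamma<\gamma_c$. It satisfies
\[
\Bigl(\sqrt d\,\beta\,\bigl(1+(d-1)\sigma^2\bigr)\Bigr)^{-1/(d-2)}\le\gamma_c<\gamma_\fr .
\]
\end{theorem}
\where{app:B}

So for every $d\ge3$ and every $\beta>\beta_s$ there is an interval of starts from which the iteration succeeds on one sample and fails on an unlimited supply of fresh samples. The two bounds also give $\gamma_c/\gamma_\fr\to1$ as $\beta\to\infty$. The gain is therefore invisible at leading order in the high-signal regime.

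\section{Conclusion}

For Gaussian noise, reusing the sample in alternating power iteration amounts to averaging over the past. This leaves the signal threshold and the noise floor at their fresh-noise values. For simultaneous updates in equal dimensions, it strictly lowers the correlation needed at the start.

The convergence statements hold for all iteration times on one event of high probability. The loss statements take $N\to\infty$ before $t\to\infty$, so they do not address times that grow with $N$. Theorem~\ref{thm:below}(a) does not cover starts with some $\gamma_i=1$. We have no closed formula for $\gamma_c$, and we do not claim that $U_\star$ is the global maximizer. Non-Gaussian noise and starts computed from the same tensor are not treated.

\appendix

\section{Proofs for Section~\ref{sec:theory}: fixed-order theory}\label{app:A}

We use the standard fact that $\|Z\|\le C_d$ w.h.p.\ for a constant $C_d$ \cite{TS}. Inequalities between vectors of $\calH_i$ are coordinatewise.

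\subsection{Proof of Lemma~\ref{lem:scalar} (Scalar identities)}\label{app:scalar}

(a) Differentiating $c_ig_i^2+\mu g_i=1$ gives $c_ig_i'=-\pi_i$ and $(\log q_i)'=\pi_i/\mu$. This proves the derivative formulas. The sum $\sum_i\pi_i$ decreases strictly from $d/2>1$ to $0$. Finally, $b\asymp\mu^{1-d/2}$ as $\mu\to0$, and $b\sim\lambda\sim\mu$ as $\mu\to\infty$.

(b) Given $F$, put $\mu=\beta\prod_iF_i^{-1/2}$ and $\tilde g_i=1/(\mu F_i)$. The equation $F_i=f_i(F)$ is then equivalent to $\mu\tilde g_i+c_i\tilde g_i^2=1$, that is, to $F_i=q_i(\mu)^{-2}$.

(c) By the arithmetic--geometric mean inequality, for every $\chi\in(0,\infty)^d$,
\begin{equation}\label{eq:amgm}
\Gamma(\theta)\le\sum_i\bigl(\theta_i/\chi_i+c_i\chi_i(1-\theta_i)\bigr).
\end{equation}
Take $\chi=g(\mu)$ and use $1/g_i-c_ig_i=\mu$. Equality means $\theta_i=\sigma_i^2(1-\theta_i)$ for all $i$.

(d) The average of the $d$ quantities with weights $\bar\pi_i$ is the right side of \eqref{eq:amgm} at $\theta=\bar\pi$. It is at least $\Gamma(\bar\pi)=\lambda(\bar\mu)$. \qed

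\subsection{Proof of Proposition~\ref{prop:tree} (Finite-iteration limit)}\label{app:tree}

Condition on $U_0$. Let $J_i\se_i$ be the normalized component of $u_0^{(i)}$ orthogonal to $x^{(i)}$. If that component is zero, take any unit vector orthogonal to $x^{(i)}$.

We extend $J$ by induction on the height. Let $\calL_k$ be the span of the product tensors that have at least $d-1$ factors in the corresponding spaces $E_j^k$, and let $\calL_{-1}=\{0\}$. Let $\calF_k$ be generated by $J$ up to height $k$ and by the projection of $Z$ onto $\calL_{k-1}$. The induction hypothesis is that, given $\calF_k$, the projection of $Z$ onto $\calL_{k-1}^\perp$ is a centered isotropic Gaussian with variance $1/N$. This holds for $k=0$.

For a tree $\tau=[\tau_j]_{j\ne i}$ of height $k+1$, let $\xi_\tau$ be the projection onto $(E_i^k)^\perp$ of the contraction of $Z$ with $(J_j\tau_j)_{j\ne i}$. This vector records the component of $Z$ in the subspace
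\[
(E_i^k)^\perp\otimes\bigotimes_{j\ne i}J_j\tau_j .
\]
These subspaces are $\calF_k$-measurable, mutually orthogonal, and contained in $\calL_k$. They are orthogonal to $\calL_{k-1}$, because for $k\ge1$ two of their factors are orthogonal to the spaces of height $k-1$.

Given $\calF_k$, the finitely many $\xi_\tau$ are therefore independent isotropic Gaussian vectors in spaces of dimension $n_i-O(1)$. Define the vectors $J_i\tau$ by Gram--Schmidt from the $\xi_\tau$ of type $i$, in a fixed order. Then
\[
\|\xi_\tau-\sqrt{c_i}\,J_i\tau\|=\oP .
\]
This step reveals only the projection of $Z$ onto $\calL_k$, so the hypothesis holds for $k+1$.

The inclusion in (a) holds by construction. By multilinearity, it suffices to check the limit in (a) on a tuple of trees $(\tau_1,\dots,\tau_d)$. Let $k$ be their largest height.

If $k$ is attained at least twice, then $\bigotimes_iJ_i\tau_i$ is $\calF_k$-measurable and orthogonal to $\calL_{k-1}$. The value of $Z$ is then $N(0,1/N)$, and the value of $\sZ$ is zero. If $k$ is attained only by $\tau_i$, put $\tau=[\tau_j]_{j\ne i}$. The value of $Z$ is then
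\[
\ip{J_i\tau_i}{\xi_\tau}=\sqrt{c_i}\,\mathbf 1\{\tau_i=\tau\}+\oP,
\]
which again matches $\sZ$. The signal terms agree exactly.

For (b), the matrices record the components of $Z$ in the subspaces $(E_i^k)^\perp\otimes(E_j^k)^\perp\otimes\bigotimes_{l\ne i,j}J_l\sv^{(l)}$. These are mutually orthogonal and orthogonal to $\calL_{k-1}$.

For (c), part (a) gives $u_t^{(i)}\in E_i^t$. It also shows that the pullback of $T$ to any fixed height converges to $\sT$, in a space of fixed finite dimension. The normalizing factors of the tree iteration are at least $\min_i\sqrt{c_i}$. Induction on $t$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:avg} (Reuse is averaging)}\label{app:avg}

Assume that the representation holds up to time $t$, and let $i\in S_t$. The component of $\phi_t^{(j)}$ in $\bigotimes_{l\ne j}\calH_l$ is $(\sqrt{c_j}/\beta)\sum_{s\ge0}p_t^{(j)}(s)[\Phi_s]_j$. Hence
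\[
\frac{\sqrt{c_j}}{\beta}\,\mathsf a_{ij}(\Phi_t)=\sum_{s=0}^{t-1}p_t^{(j)}(s)\,\kappa_{ts}^{ij}\,\phi_s^{(i)} .
\]
By \eqref{eq:contr}, the numerator of \eqref{eq:avg} equals $\beta^{-1}\sT(\Phi_t^{(-i)})$, which is a positive multiple of $\su_{t+1}^{(i)}$. The denominator is its $\sx_i$-coordinate. This proves \eqref{eq:avg}. Substituting the representations of the $\phi_s^{(i)}$ gives the representation at time $t+1$. \qed

\subsection{Proof of Proposition~\ref{prop:forget} (Forgetting and convergence)}\label{app:forget}

\emph{An invariant bound.} Put $a=(\beta/\beta_s)^{2/(d-2)}\ge1$ and $F_i^0=a\bar q_i^{-2}$. Since $(\bar q_i^{-2})_i$ is a fixed point of \eqref{eq:fresh} at signal $\beta_s$,
\[
f_i(F^0)=1+a(\bar q_i^{-2}-1)\le F_i^0 .
\]
Condition \eqref{eq:warm} says that $\|\phi_0^{(i)}\|^2\le F_i^0$. By \eqref{eq:avg} and convexity, $\|\phi_t^{(i)}\|^2\le F_i^0$ for all $t$. Consequently
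\[
\kappa_{ts}^{ij}\le M_{ij}:=c_j\beta^{-2}\prod_{l\ne i,j}F_l^0=c_j\bar g_i\bar g_j .
\]
Set $M_{ii}=0$. The positive vector $\ell_i=\bar\pi_i/\bar g_i$ satisfies $\ell^\top M=\ell^\top$, because
\[
\sum_{i\ne j}\bar\pi_i\,c_j\bar g_j=(1-\bar\pi_j)\bar\sigma_j^2/\bar g_j=\ell_j .
\]

\emph{Forgetting.} Define
\[
Q_t^{(i)}(K)=\sum_{s<K}p_t^{(i)}(s),\qquad \epsilon_i=\sup_K\limsup_{t\to\infty}Q_t^{(i)}(K)\in[0,1].
\]
Fix $K$ and $\eta>0$. Choose $K'$ such that $Q_s^{(i)}(K)\le\epsilon_i+\eta$ for all $s\ge K'$. For large $t$ we have $Q_t^{(j)}(K')\le\epsilon_j+\eta$ for all $j$. If also $i\in S_t$ and $t\ge K$, then \eqref{eq:p} gives
\begin{align*}
\Bigl(1+\sum_sw_{ts}^{(i)}\Bigr)\bigl(Q_{t+1}^{(i)}(K)-\epsilon_i\bigr)
&=-\epsilon_i+\sum_sw_{ts}^{(i)}\bigl(Q_s^{(i)}(K)-\epsilon_i\bigr)\\
&\le-\epsilon_i+(1-\epsilon_i)(M\epsilon)_i+2\eta\sum_jM_{ij}.
\end{align*}
Here we bounded $Q_s^{(i)}(K)-\epsilon_i$ by $1-\epsilon_i$ for $s<K'$, and by $\eta$ for $s\ge K'$.

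Suppose that $D=\epsilon_i-(1-\epsilon_i)(M\epsilon)_i$ is positive. The vector $p_t^{(i)}$ is constant between updates of mode $i$. Letting $t\to\infty$ and then $\eta\to0$, we obtain
\[
\limsup_tQ_t^{(i)}(K)\le\epsilon_i-\frac{D}{1+\sum_jM_{ij}}\qquad\text{for every }K .
\]
This contradicts the definition of $\epsilon_i$. Hence $\epsilon_i\le(1-\epsilon_i)(M\epsilon)_i$ for all $i$. In particular $\epsilon_i<1$, and
\[
\sum_i\ell_i\frac{\epsilon_i}{1-\epsilon_i}\le\ell^\top M\epsilon=\sum_i\ell_i\epsilon_i .
\]
This forces $\epsilon=0$.

\emph{Convergence.} Forgetting and the representation in Proposition~\ref{prop:avg} give $\phi_t(\tau)\to\phi_\star(\tau)$ for each tree, by induction on its height. It remains to control the norms.

Let $F_i^\infty=\limsup_t\|\phi_t^{(i)}\|^2$. Forgetting and convexity give $F^\infty\le f(F^\infty)$. Since $f$ is monotone and $F^\infty\le F^0$, we get $F^\infty\le f^n(F^0)$ for all $n$. The sequence $f^n(F^0)$ decreases to a fixed point $\hat F=(q_i(\hat\mu)^{-2})_i\le F^0$, where $b(\hat\mu)=\beta$. For $i\ne j$,
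\[
c_jg_i(\hat\mu)g_j(\hat\mu)=c_j\beta^{-2}\prod_{l\ne i,j}\hat F_l\le c_j\bar g_i\bar g_j .
\]
Thus $\hat\mu\ge\bar\mu$, and so $F_i^\infty\le q_i^{-2}=\|\phi_\star^{(i)}\|^2$. Together with coordinatewise convergence, this gives convergence in norm. \qed

\subsection{Proof of Lemma~\ref{lem:hess} (Hessian bounds)}\label{app:hess}

(a) Let $h_i\perp\su_\star^{(i)}$. Define
\[
\mathsf y_i=\sigma_i\sx_i-q_i[\sU_\star]_i,\qquad \eta_i=\ip{h_i}{\mathsf y_i},\qquad
k_i=\sum_{j\ne i}h_j\otimes\bigotimes_{l\ne i,j}\su_\star^{(l)} .
\]
The summands of $k_i$ are orthogonal to each other and to the unit vector $\mathsf y_i$. Also $\ip{h_i}{\sx_i}=\sigma_i\eta_i$. By \eqref{eq:star}, the $l$th term of $\sZ$ contributes nothing to the block $(i,j)$ when $l\ne i,j$. Hence
\[
\ip{h}{\sH(\sU_\star)h}=2\sum_i\sqrt{c_i}\,\ip{h_i}{k_i}+\sum_{i\ne j}\sqrt{c_ig_i\,c_jg_j}\;\eta_i\eta_j .
\]
Put $z_i=|\eta_i|/\sqrt{\bar g_i}$. The first term is bounded in absolute value by
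\[
\sum_i\Bigl(\frac{\|h_i\|^2-\eta_i^2}{\bar g_i}+c_i\bar g_i\sum_{j\ne i}\|h_j\|^2\Bigr)=\lambda_s\|h\|^2-\sum_iz_i^2 .
\]
Since $g_i\le\bar g_i$, the second is bounded in absolute value by $(\sum_i\bar\sigma_iz_i)^2-\sum_i\bar\sigma_i^2z_i^2$. This is at most $\sum_iz_i^2$, by Cauchy--Schwarz and $\sum_i\bar\sigma_i^2/(1+\bar\sigma_i^2)=1$. Adding the two bounds proves (a).

(b) Let $\sV$ have height at most $k$. Write $H=H(J\sV)$ and $E^r=\bigoplus_iE_i^r$.

We first bound the compression of $H$ to $(E^k)^\perp$. Its blocks $G_{ij}$ are the Gaussian matrices of Proposition~\ref{prop:tree}(b). Fix a probability vector $\theta$. For unit vectors $h_i\in(E_i^k)^\perp$, compare
\[
X_h=2\sum_{i<j}\sqrt{\theta_i\theta_j}\,\ip{h_i}{G_{ij}h_j},\qquad
Y_h=\frac2{\sqrt N}\sum_i\sqrt{\theta_i(1-\theta_i)}\,\ip{\zeta_i}{h_i},
\]
where the $\zeta_i$ are independent standard Gaussian vectors. With $R_i=\ip{h_i}{h_i'}$, we have $1-R_iR_j\le(1-R_i)+(1-R_j)$. It follows that $\mathbb E(X_h-X_{h'})^2\le\mathbb E(Y_h-Y_{h'})^2$. The Sudakov--Fernique inequality gives
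\[
\mathbb E\sup_hX_h\le\Gamma(\theta)+o(1)\le\lambda_s+o(1).
\]
Now use Gaussian concentration, a finite net of the vectors $(\sqrt{\theta_i})_i$, and the symmetry $G\mapsto-G$. The compression has norm at most $\lambda_s+\oP$.

Next fix $n\ge2$ and split the whole space into the layers
\[
E^k,\qquad E^{k+r}\ominus E^{k+r-1}\quad(1\le r<n),\qquad (E^{k+n-1})^\perp,
\]
numbered $0,\dots,n$. By Proposition~\ref{prop:tree}(a), $H$ maps $E^{k+r}$ into $E^{k+r+1}$. Being symmetric, it is block tridiagonal in these layers. Let $\vartheta$ act on layer $r$ as the scalar $\pi r/(2n)$. Then
\[
H-(\cos\vartheta)H(\cos\vartheta)-(\sin\vartheta)H(\sin\vartheta)
\]
equals $1-\cos(\pi/2n)$ times the part of $H$ between distinct layers. Its norm is $O(\|H\|/n^2)$.

The range of $\sin\vartheta$ lies in $(E^k)^\perp$. The range of $\cos\vartheta$ lies in $E^{k+n-1}$, where the compression of $H$ converges to a compression of $\sH(\sV)$ by Proposition~\ref{prop:tree}(a). Since $\|(\cos\vartheta)v\|^2+\|(\sin\vartheta)v\|^2=\|v\|^2$, we obtain
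\[
\|H\|\le\max\{\|\sH(\sV)\|,\lambda_s\}+\oP+O(\|H\|/n^2).
\]
Finally, $\|H\|$ is bounded w.h.p.\ and $n$ is arbitrary. \qed

\subsection{Proof of Lemma~\ref{lem:local} (Local stability)}\label{app:local}

Scale $T$ so that $\lambda_\star=1$, and write $H=H(V_\star)$. The Riemannian Hessian at $V_\star$ is $H-I$ on the tangent space, so $V_\star$ is a strict local maximizer.

The formula for $\calA$ also makes sense for non-unit tuples near $V_\star$. For $i\ne j$, its derivative has the block
\begin{equation}\label{eq:DA}
D\calA(V)_{ij}=\frac{\bigl(I-\calA_i(V)\calA_i(V)^\top\bigr)\,T(V^{(-i,-j)})}{\|T(V^{(-i)})\|},
\end{equation}
and its diagonal blocks vanish. The block \eqref{eq:DA} annihilates $v^{(j)}$, so $D\calA(V_\star)=H$. The second derivative is bounded in terms of $d$ and $K$, on a ball whose radius depends only on $d$ and $K$. This proves the claim for simultaneous updates.

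For a general step, let $\Pi_S$ be the projection onto the modes in $S$. The linearized step is
\[
h_{t+1}=h_t+\delta_t,\qquad \delta_t=-\Pi_{S_t}(I-H)h_t .
\]
In the equivalent norm $\|h\|_*^2=\ip{h}{(I-H)h}$,
\[
\|h_t\|_*^2-\|h_{t+1}\|_*^2=\ip{\delta_t}{(I+H)\delta_t}\ge(1-\rho_0)\|\delta_t\|^2 .
\]
Every mode is updated at one of the steps $s,\dots,s+B-1$. Comparing $h_s$ with the iterate at that step gives
\[
(1-\rho_0)\|h_s\|\le\|(I-H)h_s\|\le2d\sum_{t=s}^{s+B-1}\|\delta_t\| .
\]
So any $B$ consecutive linearized steps contract $\|\cdot\|_*$ by a factor less than one that depends only on $d,\rho_0,B$. By the bound on the second derivative, $B$ nonlinear steps also contract on a sufficiently small ball. \qed

\subsection{Proof of Theorem~\ref{thm:above} (Convergence above the threshold)}\label{app:above}

Put $\Delta_t=\|\sU_t-\sU_\star\|$, which tends to zero. Fix $\rho_0\in(\lambda_s/\lambda,1)$. Proposition~\ref{prop:tree}, equation \eqref{eq:star} and Lemma~\ref{lem:hess} give, for every fixed $t$,
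\[
\|T(U_t^{(-i)})-\lambda u_t^{(i)}\|\le C\Delta_t+\oP,\qquad
\|H(U_t)\|\le\lambda_s+C\Delta_t+\oP .
\]
For large $t$, \eqref{eq:DA} then gives $\|D\calA(U_t)-H(U_t)/\lambda\|\le C\Delta_t+\oP$.

Since $\|T\|$ is bounded w.h.p., there is an $r_0>0$, independent of $t$ and $N$, with the following property. For every large fixed $t$, w.h.p.\ $\|D\calA\|\le\rho_0$ on the ball of radius $r_0$ around $U_t$. Also $\|\calA(U_t)-U_t\|\le C\Delta_t+\oP$. By the contraction principle, the ball contains a unique fixed point, and this point is within $C\Delta_t+\oP$ of $U_t$.

The sequence $\sU_t$ is Cauchy, so the fixed points obtained from any two large fixed times coincide w.h.p. Call this point $U_\star$. Letting $N\to\infty$ and then $t\to\infty$ gives the limits of its correlations and its value. It also gives
\begin{equation}\label{eq:transfer}
\|H(U_\star)\|\le\lambda_s+\oP,\qquad \|U_s-U_\star\|=\Delta_s+\oP\quad\text{for every fixed }s .
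\end{equation}
Apply Lemma~\ref{lem:local} at a large fixed time $s$. The earlier times are absorbed into the constant $C$. This proves success.

Finally, the simultaneous run from the planted tuple is described by the same isometries $J$, and it satisfies \eqref{eq:warm}. Both tree runs tend to $\sU_\star$. By uniqueness in the ball, that run also converges to $U_\star$ w.h.p. Hence the limit does not depend on the start or the schedule. \qed

\subsection{Proof of Lemma~\ref{lem:parity} (Parity)}\label{app:parity}

(a) The first claim follows from \eqref{eq:p} by induction. For the second, suppose that it holds before time $t$. Then the $\se$-leaves in the support of $\psi_s$ have depth congruent to $s+1$, for $-1\le s<t$. Only indices with $s+1\equiv t$ contribute to $\phi_t$.

(b) The recursion \eqref{eq:p} uses $\kappa_{ts}^{ij}$ only when $t-s$ is odd. In that case, by (a), the supports of $\phi_t^{(l)}$ and $\phi_s^{(l)}$ share only pure trees. So the weights and the pure parts obey a closed recursion that does not involve $\gamma$. The claim about coordinates follows by induction from $\phi_t=\sum_sp_t(s)\psi_s$.

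(c) By (b), the weights and the pure parts are those of the run with all $\gamma_i=1$. Proposition~\ref{prop:forget} applies to that run and gives the two limits. Induction also shows that $\phi_t(\tau)\le\phi_\star(\tau)$ and $\psi_s(\tau)\le\phi_\star(\tau)$ for pure $\tau$. For odd $t-s$ this yields
\[
\kappa_{ts}^{ij}\le c_j\beta^{-2}\prod_{l\ne i,j}q_l^{-2}=c_jg_ig_j .
\]
Hence $1+\sum_sw_{ts}^{(i)}\le1+g_i\sum_{j\ne i}c_jg_j=g_i\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:rate} (Exact geometric rate)}\label{app:rate}

Equation \eqref{eq:transfer} and Lemma~\ref{lem:local} give the upper bound and the identity $\Delta_t=\|\sU_t-\sU_\star\|$.

For the lower bound, take $z>0$ with $\limsup_t\Delta_t^{1/t}<1/z$, and fix $\eta\in(0,1)$. Since $\Phi_t\to\Phi_\star$, there is an $s_0\ge0$ such that $\kappa_{ts}^{ij}\ge(1-\eta)c_jg_ig_j$ for all $t,s\ge s_0$. Put
\[
R_i(n)=\inf_{s\ge s_0}p_{s+2n+1}^{(i)}(s),\qquad \hat R_i=\sum_{n\ge0}R_i(n)z^{2n+1}.
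\]

We claim that $\hat R_i<\infty$. Let $\tau$ be a pure tree of type $i$ and height $s_0+2$. Then $\psi_{s_0}^{(i)}(\tau)=0$, while $\psi_s^{(i)}(\tau)\le\phi_\star(\tau)$ for all $s$. Therefore
\[
p_t^{(i)}(s_0)\,\phi_\star(\tau)\le\phi_\star(\tau)-\phi_t^{(i)}(\tau)\le C\Delta_t,
\]
which proves the claim.

By \eqref{eq:p} and Lemma~\ref{lem:parity}(c), we have $g_i\lambda R_i(0)\ge1$ and
\[
g_i\lambda R_i(n)\ge(1-\eta)\sum_{j\ne i}c_jg_ig_j\sum_{k=0}^{n-1}R_j(n-1-k)R_i(k)\qquad(n\ge1).
\]
Multiply by $z^{2n+1}$ and sum over $n$. With $\chi_i=\sqrt{1-\eta}\,g_i\hat R_i\in(0,\infty)$, the result is
\[
\frac{\lambda}{z\sqrt{1-\eta}}\ge\frac1{\chi_i}+\sum_{j\ne i}c_j\chi_j\qquad\text{for all }i .
\]
Apply Lemma~\ref{lem:scalar}(d) and let $\eta\to0$. This gives $1/z\ge\lambda_s/\lambda$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:spread} (Spreading)}\label{app:spread}

\emph{Trees as walks.} Form a multigraph on $[d]$. Between $i\ne j$ it has one edge for each family $(\tau_l)_{l\ne i,j}$ of pure trees of the remaining types. Read a tree with exactly one $\se$-leaf from that leaf to the root, recording the side branches. This identifies such trees with the finite walks in the multigraph, with backtracking allowed. The leaf $\se_l$ is the empty walk at $l$.

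For an oriented edge $\varepsilon$ from $j$ to $i$, and a walk $\omega$ ending at $j$, define
\[
L_\varepsilon\omega=\sqrt{c_i}\;\omega\varepsilon+
\begin{cases}\sqrt{c_j}\;\omega'&\text{if }\omega=\omega'\varepsilon^{-1},\\ 0&\text{otherwise.}\end{cases}
\]
Let $L_\varepsilon$ vanish on all other walks. Then $\|L_\varepsilon\|\le2$. We call the first term an \emph{append} and the second a \emph{deletion}.

Consider $\mathsf a_{ij}(\Phi_t)$ in \eqref{eq:contr}. It pairs a branch of a tree in the support of $\phi_t^{(j)}$ with a tree in the support of $\phi_t^{(l)}$. By Lemma~\ref{lem:parity}(a), such a branch must be pure. Restricting \eqref{eq:contr} to trees with one $\se$-leaf therefore gives
\[
\bigl(\phi_{t,1}^{(i)}\bigr)_i=X_t\cdots X_1\sum_l\alpha_l\se_l,
\]
where each $X_r$ is a finite nonnegative combination of the $L_\varepsilon$.

\emph{An inequality for products.} Let $c=\min_ic_i$. We claim that every product $X=X_n\cdots X_1$ of such combinations satisfies
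\begin{equation}\label{eq:spread}
\|X\se_l\|^2\ge\frac{c\log n}{4d}\,A^2,\qquad A=\ip{\se_l}{X\se_l}.
\end{equation}

Expand $X\se_l$ into histories. A history chooses, at each step, an edge and either the append or the deletion. All histories have nonnegative weight. Let $v_r(\omega)$ be the total weight of the steps $1,\dots,r$ that lead from $\se_l$ to $\omega$ and end with an append. Let $v_r'(\omega)$ be the total weight of the steps $r+1,\dots,n$ that lead from $\omega$ to $\se_l$. Then $A_r=\sum_\omega v_r(\omega)v_r'(\omega)$ is the part of $A$ in which step $r$ is an append.

At least half of the first $m$ steps of any history are appends. So $\sum_{r\le m}A_r\ge mA/2$ for all $m\le n$. Summation by parts gives $\sum_rA_r/r\ge(A/2)\sum_r1/r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:harm}
\sum_{r=1}^n\frac{A_r^2}{r}\ge\frac{A^2}{4}\log n .
\end{equation}

Let $\Omega_{kj}$ be the set of walks of length $k\ge1$ from $l$ to $j$, and take $\omega,\omega'\in\Omega_{kj}$. In a history counted by $v_r'(\omega')$, change the $k$ deletions that remove the original edges of $\omega'$ into appends. Every other deletion cancels an append made after step $r$, and no changed step lies between the two. So the modified history can be run from $\omega$. It never deletes an edge of $\omega$, and it ends at the walk $\omega\omega'^{-1}$ of length $2k$. Its weight is multiplied by a telescoping factor $\sqrt{c_l/c_j}\ge\sqrt c$.

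Precede it by a history counted by $v_r(\omega)$. The combined history determines $r$, as the last step at which the length rises from $k-1$ to $k$. It also determines the changed steps, as the later appends that are never cancelled. Hence
\[
(X\se_l)(\omega\omega'^{-1})\ge\sqrt c\,\sum_rv_r(\omega)\,v_r'(\omega').
\]
Square this, drop the cross terms, and sum over $k,j,\omega,\omega'$. Since $v_r$ vanishes on walks longer than $r$, two applications of Cauchy--Schwarz give
\[
\|X\se_l\|^2\ge c\sum_r\sum_{k\le r}\sum_j\Bigl(\sum_{\omega\in\Omega_{kj}}v_r(\omega)v_r'(\omega)\Bigr)^2\ge c\sum_r\frac{A_r^2}{dr}.
\]
With \eqref{eq:harm}, this proves \eqref{eq:spread}.

\emph{Conclusion.} Let the given tree be the walk $\omega=\varepsilon_1\cdots\varepsilon_k$ from $l$ to $i$. Let $\Pi_i$ be the projection onto walks ending at $i$. The operator $\Pi_iX_t$ is again a nonnegative combination of the $L_\varepsilon$, so \eqref{eq:spread} applies to
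\[
X=L_{\varepsilon_1^{-1}}\cdots L_{\varepsilon_k^{-1}}\,(\Pi_iX_t)X_{t-1}\cdots X_1 .
\]
No step changes the starting vertex of a walk. Thus $\alpha_lA\ge c^{k/2}\phi_t^{(i)}(\omega)$ and $\alpha_l\|X\se_l\|\le2^k\|\phi_t^{(i)}\|$. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:energy} (Energy bound)}\label{app:energy}

Let $|\tau|$ be the number of internal vertices of $\tau$. For $z\in[0,1]$, set
\[
G_i(z)=\sum_\tau\sv^{(i)}(\tau)^2z^{|\tau|},\qquad Y(z)=z\prod_iG_i(z).
\]
The $G_i$ are the tree versions of the correlation functions in \cite{HS}. Note that $Y/G_i=\sum_\tau[\sV]_i(\tau)^2z^{|\tau|}$. Insert $1=\int_0^1|\tau|z^{|\tau|-1}dz$ for each tree that is not a leaf. Cauchy--Schwarz then gives
\[
\ip{\sv^{(i)}}{[\sV]_i}\le\int_0^1\sqrt{G_i'\,(Y/G_i)'}\,dz .
\]
Put $y=\sqrt Y$, which increases from $0$ to $1$, and $\theta_i=(\log G_i)'/(\log Y)'\ge0$. Then
\begin{equation}\label{eq:int}
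\sZ(\sV)\le\int_0^1\Gamma(\theta)\,dy,\qquad \Bigl(1-\sum_i\theta_i\Bigr)dy=\frac{y}{2z}\,dz .
\end{equation}

Let $\mu_z\ge\bar\mu$ solve $b(\mu_z)=\beta_s/\sqrt z$. By Lemma~\ref{lem:scalar}(a), $d\lambda(\mu_z)=-\mu_z\,dz/(2z)$ on $(0,1)$. By Lemma~\ref{lem:scalar}(c),
\[
\Gamma(\theta)\,dy\le\lambda(\mu_z)\,dy-\frac{\mu_zy}{2z}\,dz=d\bigl(\lambda(\mu_z)\,y\bigr).
\]
At $z=1$, the product $\lambda(\mu_z)y$ equals $\lambda_s$. As $z\to0$, it tends to $\beta_s\prod_iG_i(0)^{1/2}$, because $\lambda(\mu)/b(\mu)\to1$ as $\mu\to\infty$. Since $G_i(0)\ge\ip{\sv^{(i)}}{\sx_i}^2$, the first claim follows.

The continuous function $\Gamma$ attains its maximum $\lambda_s$ only at $\bar\pi$. If $\sZ(\sV_n)\to\lambda_s$, then \eqref{eq:int} shows that $\theta\to\bar\pi$ in measure, as a function of $y\in(0,1)$. By Fatou's lemma,
\[
-\log G_i(0)=2\int_0^1\theta_i\,\frac{dy}{y}\longrightarrow\infty .
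\]
This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:below} (Loss below the threshold)}\label{app:below}

By Proposition~\ref{prop:tree}, it suffices to work with the tree iteration.

(a) Here every $\alpha_l$ is positive. Let $\tau$ be a pure tree with a marked leaf of type $l$. Obtain $\tau^{e}$ by replacing that leaf with $\se_l$, and $\tau^+$ by replacing it with $[\sx_j]_{j\ne l}$. We claim that
\begin{equation}\label{eq:leaf}
\phi_t(\tau)-\frac{\beta}{\sqrt{c_l}}\,\phi_t(\tau^+)=\frac{\phi_t(\tau^{e})}{\alpha_l}.
\end{equation}
This identity holds for $\phi_0$. Suppose that it holds for $\Phi_s$. Then it holds for $\psi_s$: both sides vanish when $\tau$ is a single leaf, and otherwise it is inherited from the branch that contains the mark. Being linear, it is preserved by averaging. So \eqref{eq:leaf} holds for all $t$.

Suppose that $m_t^{(i)}$ does not tend to zero. Then $\|\phi_t^{(i)}\|$ is bounded along a subsequence. By Lemma~\ref{lem:spread}, the right side of \eqref{eq:leaf} tends to zero along it, for every marked pure tree of type $i$.

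Every pure tree of type $i$ is built from $\sx_i$ by finitely many steps $\tau\mapsto\tau^+$, and $\phi_t^{(i)}(\sx_i)=1$. Hence $\phi_t^{(i)}(\tau)\to\phi_\star(\tau)$ along the subsequence, for all pure $\tau$. Fatou's lemma gives $\|\phi_\star^{(i)}\|<\infty$. This is impossible for $\beta<\beta_s$.

(b) If $S_t=\{i\}$, then $\sT(\sU_t^{(-i)})=\sT(\sU_{t+1})\,\su_{t+1}^{(i)}$ and $\sT(\sU_{t+1})\ge\sqrt{c_i}$. Therefore
\[
\sT(\sU_{t+1})-\sT(\sU_t)=\tfrac12\,\sT(\sU_{t+1})\,\|\sU_{t+1}-\sU_t\|^2 .
\]
So $\sT(\sU_t)$ increases to a finite limit $\lambda_\infty$, and $\|\sU_{t+1}-\sU_t\|\to0$. Since the gaps are bounded,
\[
\sT(\sU_t^{(-i)})=\lambda_\infty\su_t^{(i)}+o(1)\qquad\text{for all }i,
\]
where $o(1)$ denotes a vector whose norm tends to zero as $t\to\infty$.

Let $\chi_i$ be the largest number such that $\su_t^{(i)}\ge\chi_i\sqrt{c_i}\,[\sU_t]_i+o(1)$. It exists, because the set of such numbers is closed, contains $0$, and is bounded above. The contraction defining $\mathsf a_{ij}$ is bounded and preserves order. Hence $\mathsf a_{ij}(\sU_t)\ge\chi_j\sqrt{c_j}\,\su_t^{(i)}+o(1)$, and \eqref{eq:contr} gives
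\[
\Bigl(\lambda_\infty-\sum_{j\ne i}c_j\chi_j\Bigr)\su_t^{(i)}\ge\sqrt{c_i}\,[\sU_t]_i+o(1).
\]
The factor in parentheses must be positive. By maximality, $\chi_i$ is at least its inverse. Thus $\lambda_\infty\ge1/\chi_i+\sum_{j\ne i}c_j\chi_j$ for all $i$, and Lemma~\ref{lem:scalar}(d) gives $\lambda_\infty\ge\lambda_s$.

On the other hand, Lemma~\ref{lem:energy} gives
\[
\sT(\sU_t)\le\lambda_s-(\beta_s-\beta)\prod_i\ip{\su_t^{(i)}}{\sx_i}.
\]
It follows that $\lambda_\infty=\lambda_s$ and that the product tends to zero. Then $\sZ(\sU_t)\to\lambda_s$, and the second part of Lemma~\ref{lem:energy} shows that every correlation tends to zero. \qed

\section{Proof for Section~\ref{sec:warm}: the critical correlation}\label{app:B}

We prove Theorem~\ref{thm:basin}. By symmetry, $r_t=\|\phi_t^{(i)}\|$ and $p_t=p_t^{(i)}$ do not depend on $i$. Write $\alpha=(\gamma^{-2}-1)^{1/2}$, and let $\mathcal C$ be the set of $\alpha\ge0$ for which $\sU_t\to\sU_\star$.

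By Lemmas~\ref{lem:hess}(a) and~\ref{lem:local}, applied to $\sT$, the point $\sU_\star$ attracts a neighborhood. Each $\sU_t$ is continuous in $\alpha$, so $\mathcal C$ is relatively open in $[0,\infty)$. By Proposition~\ref{prop:forget}, it contains a positive number.

\emph{The dichotomy.} By Lemma~\ref{lem:parity},
\[
r_t^2=\sum_{k\ge0}a_{t,k}\,\alpha^{2k},\qquad a_{t,k}\,\alpha^{2k}=\|\phi_{t,k}\|^2,
\]
with coefficients $a_{t,k}\ge0$ that do not depend on $\alpha$. Also $\phi_{t,0}\to\phi_\star$. Since $\mathcal C$ contains a positive number, $a_{t,k}\to0$ for every fixed $k\ge1$.

Suppose that $r_t(\alpha)$ is bounded along a subsequence, and let $\alpha'<\alpha$. By dominated convergence, $\sum_{k\ge1}a_{t,k}\alpha'^{2k}\to0$ along that subsequence. So the run started from $\alpha'$ enters the attracting neighborhood, and $\alpha'\in\mathcal C$.

Put $\alpha_c=\sup\mathcal C$ and $\gamma_c=(1+\alpha_c^2)^{-1/2}$. We have shown that $\mathcal C=[0,\alpha_c)$, and that $r_t\to\infty$ for $\alpha>\alpha_c$. Theorem~\ref{thm:above} and Proposition~\ref{prop:tree} turn these statements into success for $\gamma>\gamma_c$ and loss for $\gamma<\gamma_c$.

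\emph{The lower bound.} Here $g\lambda=1+(d-1)\sigma^2$. By \eqref{eq:avg} and Lemma~\ref{lem:parity}(c), $\phi_{t+1}\ge\psi_t/(g\lambda)$. Hence
\[
r_{t+1}\ge\frac{r_t^{d-1}}{\sqrt d\,\beta\,g\lambda}.
\]
If $r_0^{d-2}>\sqrt d\,\beta\,g\lambda$, then $r_t\to\infty$. This gives the stated lower bound on $\gamma_c$.

\emph{The strict inequality.} Since $\mathcal C=[0,\alpha_c)$, it suffices to prove convergence when $\gamma=\gamma_\fr$. Put $R=1/\gamma_\fr$, so that $r_0=R=h(R)$. By Proposition~\ref{prop:avg},
\begin{equation}\label{eq:r}
r_t\le p_t(-1)R+\sum_{s=0}^{t-1}p_t(s)\,h(r_s).
\end{equation}
In particular $r_t\le R$ for all $t$.

For $t\ge2$, equation \eqref{eq:avg} writes $\phi_t$ as a convex combination of vectors of norm at most $R$. Both $\psi_{t-1}$ and $\phi_{t-2}$ have positive weight. They are distinct, because only the first has trees of height $t$ in its support. Strict convexity of the ball gives $r_t<R$ for all $t\ge2$.

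We now make this gap uniform in $t$. Since $R$ is the larger fixed point of the strictly convex function $h$, we have $h'(R)>1$. Choose $a>1$ and $\eta_0>0$ such that
\[
h(R-\eta)\le R-a\eta\qquad\text{for }0\le\eta\le\eta_0 .
\]
By Lemma~\ref{lem:parity}(c), there is a $t_1\ge2$ such that $\sum_{s\ge2}p_t(s)\ge1/a$ for all $t>t_1$. Choose $\eta\in(0,\eta_0]$ such that $r_t\le R-\eta$ for $2\le t\le t_1$. For $t>t_1$, induction and \eqref{eq:r} give
\[
r_t\le R-a\eta\sum_{s\ge2}p_t(s)\le R-\eta .
\]

Thus $r_\infty=\limsup_tr_t<R$. Since $p_t(s)\to0$ for fixed $s$, \eqref{eq:r} gives $r_\infty\le h(r_\infty)$. But $h(r)<r$ on $(1/q,R)$, so $r_\infty\le1/q=\|\phi_\star\|$. Together with $\phi_{t,0}\to\phi_\star$, this shows that $\phi_t\to\phi_\star$. Hence $\gamma_c<\gamma_\fr$. \qed

\end{document}
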